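# A MODIFIED BFGS ALGORITHM WITH ARBITRARY RANK DEFECTS AND THE CONVERGENCE OF ITS ITERATES IN CONVEX MINIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study a BFGS algorithm for convex minimization in $\mathbb R^n$ in which the secant vector is shifted so that its curvature stays above a threshold that may tend to zero. The line search is of Wolfe type and accepts the unit step whenever it gives sufficient decrease. We assume only that the convex objective has a minimizer and that its gradient is Lipschitz on the initial level set. The iterates are shown to have finite length and to converge to a minimizer. No bound on the quasi-Newton matrices, angle condition, growth condition, bounded level set or unique minimizer is required. If the Hessian is positive definite and Lipschitz near the limit and the sufficient decrease constant is below $1/2$, convergence is Q-superlinear. The threshold cannot simply be omitted: for the classical BFGS method and for the Li–Fukushima method, we construct $C^\infty$ coercive convex functions on the plane, and initial data, for which the iterates accumulate at every point of a circle.

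2020 Mathematics Subject Classification: 90C53, 90C25, 65K05.

Keywords and phrases: convex function, modified BFGS algorithm, singular Hessian, convergence of iterates, finite length.

## 1. Introduction

We consider the minimization of a differentiable convex function $f:\mathbb R^n\to\mathbb R$. When the Hessian has a rank defect at a solution, the solution need not be isolated, and convergence of $f(x_k)$ no longer implies convergence of $x_k$. Our question is whether a line search BFGS algorithm can still be guaranteed to converge to a point.

Ge and Xia [10] treat rank defects by modifying the secant vector. Write $g_k=\nabla f(x_k)$ and $s_k=x_{k+1}-x_k$. They use the vector of Li and Fukushima [11],
$$y_k=g_{k+1}-g_k+\|g_k\|s_k,$$
when $y_k^Ts_k/\|s_k\|^2$ exceeds a threshold. Otherwise they pass to an auxiliary function built from the Hessian. Their Theorem 3.1 states that $x_k\to x^*$. It requires a $C^4$ function with a bounded level set, a positive definite Hessian away from $x^*$, and a fourth-order condition at $x^*$. In particular, the minimizer is unique. It also assumes uniform bounds on the matrices and stepsizes that the algorithm generates.

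For the classical BFGS method with Wolfe steps, Powell [13] proved convergence of the values for convex $C^2$ functions with bounded level sets. Ding, Jin, Yang and Zhou [8] recently obtained $\min_{j\le k}\|g_j\|=O(k^{-1/2})$ for convex functions that are bounded below and have a Lipschitz gradient. They also obtained an $O(1/k)$ bound on the objective gap when the level set lies within a bounded distance of the solution set. These results leave open the convergence of $x_k$ when there are several minimizers.

The usual approaches to convergence of the iterates need more structure.

- Variable metric Fejér arguments [4, 14] use uniformly bounded metrics whose variation satisfies a summability condition.
- Łojasiewicz arguments [1] use an angle condition and a gradient inequality. Smooth convex functions need not satisfy such an inequality [2].
- Zhou and Li [17] obtain convergence for monotone equations by following each modified BFGS step with a hyperplane projection. The new iterate is then no longer the line search point.

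This paper keeps the line search of [10] and replaces its Hessian-based step by a scalar shift. Theorem 3.1 gives $\sum_k\|s_k\|<\infty$, and convergence to a minimizer, for every convex function that has a minimizer and a Lipschitz gradient on the initial level set. Neither the matrices nor the search directions are safeguarded, and nothing is assumed about them. The main step is a trace estimate for a singular part of the inverse BFGS matrix, which controls the lengths of the steps on average.

Theorem 4.1 shows that the same conclusion is false for the classical and the Li–Fukushima methods, even with unit steps satisfying the strong Wolfe conditions. Thus Powell's theorem cannot be strengthened to convergence of the iterates. The earlier failures of BFGS known to us concern nonconvex or nonsmooth functions; see [5, 16]. Bolte and Pauwels [2] give smooth convex counterexamples for other methods, including Newton's flow and steepest descent with exact line search.

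Section 2 states the algorithm, Section 3 proves its convergence, and Section 4 constructs the examples.

## 2. A New Algorithm

The norm is Euclidean throughout. We use two assumptions.

**Assumption H1.** The function $f:\mathbb R^n\to\mathbb R$ is convex and continuously differentiable, and its set $S$ of minimizers is nonempty. The minimum value is denoted by $f^*$.

**Assumption H2.** The gradient is Lipschitz with constant $\Lambda>0$ on $\mathcal L=\{x: f(x)\le f(x_0)\}$.

**Algorithm 2.1.** Choose $x_0$, a symmetric positive definite $B_0$, and constants $0<\sigma_1<\sigma_2<1$, $\delta>0$, $\mu\ge0$. Set $k=0$.

**Step 1.** If $g_k=0$, stop. Otherwise solve $B_kp_k=-g_k$.

**Step 2.** Consider the conditions
$$f(x_k+\alpha p_k)\le f(x_k)+\sigma_1\alpha g_k^Tp_k,\tag{2.1}$$
$$\nabla f(x_k+\alpha p_k)^Tp_k\ge\sigma_2g_k^Tp_k.\tag{2.2}$$
If $\alpha=1$ satisfies (2.1), set $\alpha_k=1$. Otherwise choose any $\alpha_k>0$ satisfying both conditions.

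**Step 3.** Set $s_k=\alpha_kp_k$, $x_{k+1}=x_k+s_k$, $\gamma_k=g_{k+1}-g_k$, and
$$\kappa_k=\frac{\gamma_k^Ts_k}{\|s_k\|^2},\qquad \delta_k=\delta\min\{1,(k+1)\|g_k\|^{1/12}\}.$$

**Step 4.** If $\kappa_k+\mu\|g_k\|\ge\delta_k$, set $r_k=\mu\|g_k\|$ and go to Step 6.

**Step 5.** Set $r_k=\delta_k-\kappa_k$.

**Step 6.** With $y_k=\gamma_k+r_ks_k$, set
$$B_{k+1}=B_k-\frac{B_ks_ks_k^TB_k}{s_k^TB_ks_k}+\frac{y_ky_k^T}{y_k^Ts_k}.\tag{2.3}$$

**Step 7.** Increase $k$ by one and return to Step 1.

Step 4 gives the classical update when $\mu=0$, and the update used in [10, 11] when $\mu=1$. Step 5 replaces the corresponding step of [10] and needs no further derivatives.

The proof of Theorem 3.1 uses only that the shifts $r_k$ are nonnegative and bounded, and that $\kappa_k+r_k\ge\delta_k$. It therefore also covers a fixed threshold $\delta$, as in [10].

## 3. Convergence Analysis

Assumptions H1 and H2 hold throughout this section. If the algorithm stops, it has found a minimizer, so we consider a run that does not stop. Put $f_k=f(x_k)$, $H_k=B_k^{-1}$, and
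$$w_k=g_k^TH_kg_k,\qquad \Delta_k=-g_k^Ts_k=\alpha_kw_k,\qquad \eta_k=\kappa_k+r_k,$$
$$a_k=\frac{\|p_k\|^2}{w_k},\qquad b_k=\frac{\|g_k\|^2}{w_k},\qquad h_k=\frac{f_k-f_{k+1}}{\|g_k\|}.$$
The cosine of the angle between $p_k$ and $-g_k$ is $(a_kb_k)^{-1/2}$. We will bound sums of $a_k$ and $b_k$ rather than their individual values.

**Lemma 3.1.** *The algorithm is well defined, the gradients $g_k$ are bounded, and $\alpha_k\le1$. Moreover,*
$$\frac{\sigma_1\|g_k\|}{b_k}\min\Big\{1,\frac{1-\sigma_2}{\Lambda a_k}\Big\}\le h_k\le\|s_k\|,\tag{3.1}$$
$$\sum_{j=i}^k\|s_j\|\le\frac{\|g_i\|}{\sigma_1}\sum_{j=i}^ka_j\qquad(i\le k).\tag{3.2}$$

**Proof.** Wolfe steps exist because $f$ is bounded below. Since $y_k^Ts_k=\eta_k\|s_k\|^2\ge\delta_k\|s_k\|^2>0$, the update preserves positive definiteness. By convexity, the $\alpha\ge0$ satisfying (2.1) form an interval containing $0$. Hence $\alpha_k\le1$.

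All iterates lie in the convex set $\mathcal L$. As long as $x_k-tg_k\in\mathcal L$, the derivative of $t\mapsto f(x_k-tg_k)$ is at most $-(1-\Lambda t)\|g_k\|^2$. This ray therefore stays in $\mathcal L$ for $0\le t\le1/\Lambda$, and integration gives $\|g_k\|^2\le2\Lambda(f_0-f^*)$.

If $\alpha_k<1$, then (2.2) gives $(1-\sigma_2)w_k\le\gamma_k^Tp_k\le\Lambda\alpha_k\|p_k\|^2$. Also, (2.1) gives $h_k\ge\sigma_1\alpha_k\|g_k\|/b_k$. These prove the first inequality in (3.1). The second follows from convexity.

Let $\ell$ be the left side of (3.2). Since $\|s_j\|^2=\alpha_ja_j\Delta_j\le a_j\Delta_j$, the Cauchy–Schwarz inequality, (2.1) and convexity give
$$\ell^2\le\sum_{j=i}^k\Delta_j\sum_{j=i}^ka_j\le\frac{f_i-f_{k+1}}{\sigma_1}\sum_{j=i}^ka_j\le\frac{\|g_i\|\ell}{\sigma_1}\sum_{j=i}^ka_j.\qquad\square$$

We have $0\le\kappa_k\le\Lambda$, and $0\le r_k\le\bar r$ for some $\bar r$. Set
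$$M=\Lambda+\bar r,\qquad \chi_k=M/\eta_k.$$
Then $\|y_k\|\le M\|s_k\|$ and $1\le\chi_k\le M/\delta_k$. Taking traces in (2.3), as in Powell [13], gives $\operatorname{tr}B_{k+1}\le\operatorname{tr}B_k-b_k+M\chi_k$. Hence
$$\sum_{j=0}^kb_j\le\operatorname{tr}B_0+M\sum_{j=0}^k\chi_j.\tag{3.3}$$

To estimate $a_k$, we remove from $H_k$ its rank-one part along the search direction. Working modulo this part is an idea from the theory of exact line searches; compare [9]. The next lemma carries it out for inexact steps and shifted secant vectors.

**Lemma 3.2.** *There are numbers $d_k\ge0$ such that*
$$\sum_{j=0}^kd_j\le\operatorname{tr}H_0+\frac4M\sum_{j=0}^k\chi_j^3,\qquad a_{k+1}\le50\chi_k^4d_k+\frac{72}{M}\chi_k^7.\tag{3.4}$$

**Proof.** Suppress the index $k$ and write $+$ for $k+1$. Define
$$\beta=y^Ts,\qquad D=\Delta+r\|s\|^2,\qquad\theta=\frac{g_+^Ts}{D},\qquad E=\frac{\beta\|s\|^2}{D^2}.$$
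Note that $\beta=g_+^Ts+D$.

We first bound these scalars. On $[0,1]$, the function $\phi(t)=(\nabla f(x+ts)-g)^Ts$ is nonnegative and $\Lambda\|s\|^2$-Lipschitz, and $\phi(1)=\kappa\|s\|^2$. Therefore
$$\Delta\ge f_+-f+\Delta=\int_0^1\phi(t)\,dt\ge\frac{\kappa^2\|s\|^2}{2\Lambda}.$$
As $\eta^2-\kappa^2=r(\eta+\kappa)\le2Mr$, we obtain $D\ge\eta^2\|s\|^2/(2M)$. Thus $0<\beta/D\le2\chi$, and
$$|\theta|\le2\chi,\qquad E=\frac{(\beta/D)^2}{\eta}\le\frac{4\chi^3}{M}.\tag{3.5}$$

Next let $T=H-pp^T/w$. This matrix is positive semidefinite and $Tg=0$. Put
$$V=I-\frac{sy^T}{\beta},\qquad U=I-\frac{sg_+^T}{\beta},\qquad Q=I-\frac{r\,ss^T}{D},\qquad G=QTQ+\frac{\beta}{D^2}ss^T.$$
Direct multiplication gives
$$Vs=0,\qquad Us=\frac D\beta s,\qquad U^Tg_+=\frac D\beta g_+,\qquad UQ=V-\frac{sg^T}{\beta}.$$
The inverse form of (2.3) now becomes
$$H_+=VHV^T+\frac{ss^T}{\beta}=VTV^T+\frac{ss^T}{\beta}=UGU^T.$$
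Let $\omega=g_+^TGg_+=(\beta/D)^2w_+>0$ and $e=Gg_+/\sqrt\omega$. Then
$$-\frac{p_+}{\sqrt{w_+}}=Ue=e-\frac{\sqrt\omega}{\beta}s.\tag{3.6}$$
It follows that $T_+=U(G-ee^T)U^T$. Since $(G-ee^T)g_+=0$, the factors $U$ drop out, leaving
$$T_+=QTQ+\frac{\beta}{D^2}ss^T-ee^T.$$

Define $d=\operatorname{tr}T-\operatorname{tr}T_++E$. With $\lambda=r\|s\|^2/D\in[0,1)$, the last identity gives
$$d=\|e\|^2+(2\lambda-\lambda^2)\frac{s^TTs}{\|s\|^2}\ge\|e\|^2+\frac{r^2\|s\|^2}{D^2}s^TTs.\tag{3.7}$$
In particular $d\ge0$. Telescoping and (3.5) prove the first inequality in (3.4).

It remains to estimate $\omega$. Write $Qg_+=g+\xi$, where $\xi=\gamma-r\theta s$ and $\|\xi\|\le2\chi M\|s\|$. Since $Tg=0$,
$$\omega=\xi^TT\xi+\beta\theta^2,\qquad \sqrt\omega\,e=T\xi-\frac rD(s^TT\xi)s+\frac{\beta\theta}{D}s.$$
Multiply the second identity by $\xi^T$. Using $|s^TT\xi|\le\sqrt{\omega\,s^TTs}$, $\sqrt\beta|\theta|\le\sqrt\omega$ and (3.7), we find
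$$\xi^TT\xi\le\sqrt\omega\,\|\xi\|\,(2\sqrt d+\sqrt E).$$
Also $\beta\theta^2\le2\chi\sqrt{\beta\omega}$. Adding these inequalities yields
$$\sqrt\omega\le2\chi M\|s\|(2\sqrt d+\sqrt E)+2\chi\sqrt\beta.$$
Finally, (3.5), (3.6) and $\beta=\eta\|s\|^2$ give
$$\sqrt{a_+}\le\sqrt d+2\chi^2(2\sqrt d+\sqrt E)+\frac{2\chi^{3/2}}{\sqrt M}\le5\chi^2\sqrt d+\frac{6\chi^{7/2}}{\sqrt M}.$$
Squaring completes the proof. $\square$

From now on, $C$ denotes positive constants that may depend on the run but not on the iteration indices. Let $m_k=\min_{j\le k}\|g_j\|$.

**Lemma 3.3.** *For all $N\ge1$ and $k\ge2$,*
$$\sum_{j<N}\|s_j\|\le C\Big(1+\sum_{j<N}h_j\Big),\tag{3.8}$$
$$km_k\le k^{-3}+C\sum_{k/4\le j\le k}h_j.\tag{3.9}$$

**Proof.** For $j\le k$, the definition of $\delta_j$ gives
$$\chi_j\le\frac M\delta\max\Big\{1,\frac{m_k^{-1/12}}{j+1}\Big\}.\tag{3.10}$$
Using $\chi_j\le\chi_j^3$, (3.3) and (3.4), we obtain
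$$\sum_{j\le k}(b_j+d_j)\le C(k+m_k^{-1/4}),\qquad\sum_{j\le k}\chi_j^7\le C(k+m_k^{-7/12}).\tag{3.11}$$
Call an index $k\ge2$ *fast* if $m_k<k^{-4}$, and *slow* otherwise.

Suppose $k$ is fast. Then $\chi_j^4\le Cm_k^{-1/3}$ for $j\le k$, so (3.4) and (3.11) give
$$\sum_{j\le k}a_j\le C(km_k^{-1/3}+m_k^{-7/12}).$$
Apply (3.2) with an index $i\le k$ at which $m_k$ is attained. This yields
$$\|s_k\|\le C(km_k^{2/3}+m_k^{5/12})\le Ck^{-5/3}.$$
Thus the fast steps have finite total length. They also satisfy (3.9) by definition.

Suppose $k$ is slow. Then $m_k^{-1/4}\le k$, and (3.10) gives $\chi_{j-1}\le4M/\delta$ for $k/4\le j\le k$. By (3.4) and (3.11),
$$\sum_{k/4\le j\le k}(a_j+b_j)\le Ck.\tag{3.12}$$
Let $J_t=\{2^t,\dots,2^{t+1}-1\}$ be the dyadic block containing $k$. Then $J_{t-1}\subset[k/4,k]$, and $J_{t-1}$ has more than $k/4$ elements.

By (3.12), at least half of the indices $i\in J_{t-1}$ satisfy $a_i+b_i\le C$, with a larger constant. By (3.1), these indices satisfy $\|g_i\|\le Ch_i$. Choosing among them one with the smallest $h_i$, we get
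$$k\|g_i\|\le C\sum_{j\in J_{t-1}}h_j.$$
This proves (3.9). Together with (3.2) and (3.12), it also gives
$$\sum_{j=2^t}^k\|s_j\|\le\sum_{j=i}^k\|s_j\|\le Ck\|g_i\|\le C\sum_{j\in J_{t-1}}h_j.$$
In each block that contains a slow index below $N$, apply this estimate to the last such index. Summing over the blocks, and adding the fast steps and the first two steps, proves (3.8). $\square$

We also need an auxiliary fact about polygonal paths, and include its proof. Averaging over directions is the idea behind the length bounds for steepest descent curves in [6, 12]. Induction on the dimension is used for self-contracted curves in [15].

**Lemma 3.4.** *For every $n$ and $\varepsilon\in(0,1]$ there is $c>0$ with the following property. Suppose that points $x_0,\dots,x_N\in\mathbb R^n$, unit vectors $u_k$ and numbers $h_k>0$ satisfy*
$$u_k^T(x_k-x_j)\ge h_k\qquad(0\le k<j\le N).\tag{3.13}$$
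*Put*
$$L=\sum_{k<N}\|x_{k+1}-x_k\|,\qquad P=\max_{i\le k<N}\{u_k^T(x_i-x_k)+h_k\}.$$
*If $\sum_{k<N}h_k\ge\varepsilon L$, then $P\ge cL$.*

**Proof.** Call a family of vectors *$(m,\tau)$-flat* if all its members lie within distance $\tau$ of one $m$-dimensional subspace. We prove by induction on $m$ that, for each $\varepsilon$, there are $\tau,c\in(0,1)$ for which the assertion holds whenever $\{u_k\}$ is $(m,\tau)$-flat. The case $m=n$ is the lemma. The case $m=0$ is vacuous with $\tau=1/2$.

Let $\tau',c'$ be the constants for $m-1$ and $\varepsilon/4$. Set
$$\rho=\frac{c'\varepsilon}{4},\qquad\nu=\Big(\frac{\rho\tau'}{16m}\Big)^m,\qquad\tau=\frac{\rho\nu\varepsilon}{32}\le\frac{\tau'}2.$$
Suppose all $u_k$ lie within $\tau$ of an $m$-dimensional subspace $W$, and let $\Pi$ be the orthogonal projection onto $W$.

*Division into blocks.* Read the indices $0,\dots,N-1$ in order. Close the current block as soon as its vectors cease to be $(m-1,\tau')$-flat. Only the final block can remain unclosed, and deleting the last index of any block leaves an $(m-1,\tau')$-flat family.

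For a block $I$, put $\ell_I=\sum_{k\in I}\|x_{k+1}-x_k\|$. Call $I$ *good* if $\sum_{k\in I}h_k\ge\varepsilon\ell_I/2$. Since $h_k\le\|x_{k+1}-x_k\|$, the good blocks have total length at least $\varepsilon L/2$.

Every good block contains indices $i\le k$ with
$$u_k^T(x_i-x_k)+h_k\ge\rho\ell_I.\tag{3.14}$$
Indeed, if its last index $k$ has $h_k\ge\varepsilon\ell_I/4$, take $i=k$. Otherwise, over the remaining indices, both the sum of the $h_k$ and the length are at least $\varepsilon\ell_I/4$, and the induction hypothesis applies to them. In particular, $\ell_I\le P/\rho$ for every good block.

*Directions associated with a closed good block.* Fix $i,k$ as in (3.14) and write $z_I=x_i$. Since $I$ is closed, we can successively choose $k_1,\dots,k_m\in I$ so that $u_{k_l}$ has distance greater than $\tau'$ from the span of $\Pi u_{k_1},\dots,\Pi u_{k_{l-1}}$. The distance of $\Pi u_{k_l}$ from this span is then at least $\tau'/2$. Let
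$$K_I=\Big\{u_k+\sum_{l=1}^mt_lu_{k_l}:0\le t_l\le\frac{\rho}{2m}\Big\}.$$
The set $\Pi K_I$ has $m$-dimensional volume at least $(\rho\tau'/(4m))^m=4^m\nu$.

Each $v\in K_I$ is a nonnegative combination of vectors of the block, with coefficient sum at most $2$. Thus $\|v\|\le2$ and $\|v-\Pi v\|\le2\tau$. For $j>\max I$, (3.13) and (3.14) give $u_k^T(z_I-x_j)\ge\rho\ell_I$ and $u_{k_l}^T(z_I-x_j)\ge-\ell_I$. Hence
$$v^T(z_I-x_j)\ge\rho\ell_I/2\qquad(v\in K_I,\ j>\max I).\tag{3.15}$$

*Averaging.* All the sets $\Pi K_I$ lie in one cube of side $4$ in $W$. Integrate $\sum_I\ell_I\mathbf 1_{\Pi K_I}$ over this cube. We find $\bar v\in W$ such that the closed good blocks $I_1<\dots<I_p$ with $\bar v\in\Pi K_{I_t}$ have total length
$$\ell^*\ge\nu(\varepsilon L/2-P/\rho).\tag{3.16}$$

Suppose $p\ge1$, and choose $v_t\in K_{I_t}$ with $\Pi v_t=\bar v$. For $t<p$, (3.15) gives
$$\bar v^T(z_{I_t}-z_{I_{t+1}})\ge\rho\ell_{I_t}/2-2\tau\|z_{I_t}-z_{I_{t+1}}\|.$$
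Summing, and then replacing $\bar v$ by $v_p$, yields
$$v_p^T(z_{I_1}-z_{I_p})\ge\rho(\ell^*-\ell_{I_p})/2-4\tau L.$$
On the other hand, $u_l^T(z_{I_1}-z_{I_p})\le P+\ell_{I_p}$ for all $l\in I_p$. This follows from the definition of $P$ if $p\ge2$, and is trivial if $p=1$. Hence $v_p^T(z_{I_1}-z_{I_p})\le2(P+\ell_{I_p})$, and
$$\frac{\rho\ell^*}{2}\le4\tau L+\frac{9P}{2\rho}.$$
This inequality also holds if $p=0$. Combining it with (3.16) gives $\rho\nu\varepsilon L/8\le5P/\rho$. We may therefore take $c=\rho^2\nu\varepsilon/40$. $\square$

**Theorem 3.1 (Global Convergence Theorem).** *Let H1 and H2 hold, and let $B_0$ be any symmetric positive definite matrix. Either Algorithm 2.1 stops at a minimizer, or*
$$\sum_{k=0}^\infty\|x_{k+1}-x_k\|<\infty$$
*and $x_k$ converges to a minimizer $x^*$. In the latter case,*
$$\min_{j\le k}\|\nabla f(x_j)\|=o(1/k),\qquad f(x_k)-f^*=o(1/k).$$

**Proof.** Put $u_k=g_k/\|g_k\|$. Convexity gives $u_k^T(x_k-z)\ge h_k$ whenever $f(z)\le f_{k+1}$. Thus (3.13) holds. Moreover, for every $z\in S$,
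$$u_k^T(x_i-x_k)+h_k\le u_k^T(x_i-z)\le\|x_i-z\|.$$
The quantity $P$ of Lemma 3.4 is therefore at most $\max_{i<N}\operatorname{dist}(x_i,S)$.

Suppose that $L_N=\sum_{k<N}\|s_k\|\to\infty$. By (3.8), there is $\varepsilon\in(0,1]$ with $\sum_{k<N}h_k\ge\varepsilon L_N$ for all large $N$. Lemma 3.4 supplies indices $i_N<N$ such that
$$\operatorname{dist}(x_{i_N},S)\ge cL_N\ge c\|x_{i_N}-x_0\|.\tag{3.17}$$
Fix $z\in S$ and write $x_{i_N}=z+t_Nv_N$ with $\|v_N\|=1$. Then $t_N\to\infty$, and $v_N\to v$ along a subsequence. For fixed $t\ge0$ and large $N$,
$$f(z+tv_N)\le f^*+\frac{t}{t_N}(f_0-f^*).$$
Hence $z+tv\in S$ for every $t\ge0$. Along the subsequence,
$$\operatorname{dist}(x_{i_N},S)\le t_N\|v_N-v\|=o(t_N),$$
which contradicts (3.17).

Thus the length is finite and $x_k$ has a limit $x^*$. Since $h_j\le\|s_j\|$, (3.9) gives $km_k\to0$. If $i\le k$ attains $m_k$, then
$$f_k-f^*\le f_i-f^*\le m_k\sup_j\|x_j-z\|=o(1/k).$$
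In particular, $x^*\in S$. $\square$

The threshold does not interfere with fast convergence at a regular solution, whatever the value of $\delta$. We use Theorem 3.2 of Byrd and Nocedal [3]: if $B_0$ and $A$ are symmetric positive definite, $y_k^Ts_k>0$, and $\sum_k\|y_k-As_k\|/\|s_k\|<\infty$, then the matrices (2.3) satisfy $\|(B_k-A)s_k\|=o(\|s_k\|)$.

**Theorem 3.2.** *In the nonterminating case of Theorem 3.1, suppose that $\sigma_1<1/2$, that $f$ has a Lipschitz Hessian near $x^*$, and that $A=\nabla^2f(x^*)$ is positive definite. Then Step 5 is executed only finitely often, $\alpha_k=1$ for large $k$, and $x_k\to x^*$ Q-superlinearly.*

**Proof.** For large $k$, $\kappa_k$ is bounded away from zero, so $\{\chi_k\}$ is bounded. By (3.3) and (3.4), $\sum_{j<k}(a_j+b_j)\le Ck$. By (3.1) and local strong convexity, there are $c,c'>0$ such that at least half of the indices $j<k$ satisfy
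$$f_j-f_{j+1}\ge c\|g_j\|^2\ge c'(f_j-f^*).$$
Hence $f_k-f^*$, $\|x_k-x^*\|$ and $\|g_k\|$ tend to zero R-linearly. It follows that $\delta_k\to0$, so Step 5 is eventually never executed.

For large $k$ we then have
$$\frac{\|y_k-As_k\|}{\|s_k\|}\le C(\|x_k-x^*\|+\|x_{k+1}-x^*\|),$$
which is summable. The quoted theorem gives $g_k+Ap_k=o(\|p_k\|)$.

The rest is the argument of Dennis and Moré [7]. Taylor's formula gives $f(x_k+p_k)-f_k=(\tfrac12+o(1))g_k^Tp_k$, so the unit step is eventually accepted. Then $g_{k+1}=o(\|s_k\|)$. Since $\|x_{k+1}-x^*\|\le C\|g_{k+1}\|$, it follows that $\|x_{k+1}-x^*\|=o(\|x_k-x^*\|)$. $\square$

## 4. Examples of Nonconvergence

With $\delta=0$, Step 5 is never executed. Algorithm 2.1 then reduces to the classical BFGS method if $\mu=0$, and to the Li–Fukushima method if $\mu=1$. As in the counterexamples of [2, 5], we construct an orbit first and fit a function to it afterwards.

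**Theorem 4.1.** *For every $\mu\ge0$ there is a coercive convex function $f\in C^\infty(\mathbb R^2)$, with globally Lipschitz gradient and with the closed unit disc as its set of minimizers, that has the following property. For some $x_0$ and some symmetric positive definite $B_0$, the iteration*
$$x_{k+1}=x_k-B_k^{-1}g_k,\qquad y_k=\gamma_k+\mu\|g_k\|s_k,$$
*with the update (2.3) is well defined, and its set of cluster points is the whole unit circle.*

*Every step satisfies (2.1) for all $\sigma_1\le1/2$. If $\mu\le1$, every step also satisfies $|g_{k+1}^Ts_k|\le0.7\,|g_k^Ts_k|$.*

**Proof.** *Constants.* By the intermediate value theorem, there is $q\in(2/3,1)$ with
$$q^3+q-1=\mu q(1-q).$$
If $\mu\le1$, we can and do take $q<4/5$. Put $z=1/(q(1-q))>9/2$. Then $\mu=(q^3+q-1)z$, which gives
$$(2q-1)z=1+q+\mu,\qquad(q^2+q-1)z=q+\mu.\tag{4.1}$$

*A family of spirals.* Identify $\mathbb R^2$ with $\mathbb C$. For $k\in\mathbb Z$, let $c_k=1/(K+|k|)$ and let $z_k\in[z-\rho,z+\rho]$. We will choose $\rho>0$ small and then $K$ large. Below, $o(1)$ refers to $K\to\infty$ and is uniform in $k$ and in the sequence $(z_k)$. Define
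$$\omega_k=1-z_kc_k^2+\mathrm ic_k,\qquad x_0=\prod_{j\ge0}|\omega_j|^{-1},\qquad x_{k+1}=\omega_kx_k.$$
Put $R_k=|x_k|$, $u_k=x_k/R_k$ and $s_k=x_{k+1}-x_k$.

We have $c_{k+1}/c_k=1+o(1)$ and $\sum_kc_k^2=o(1)$. Consequently $R_k=1+o(1)$, and
$$R_k-R_{k+1}=c_k^2(z_k-\tfrac12+o(1)).\tag{4.2}$$
In particular, $R_k$ decreases to $1$ as $k\to+\infty$. From $s_k=x_k(\omega_k-1)$ and $s_{k+1}=x_k\omega_k(\omega_{k+1}-1)$, we obtain
$$\begin{aligned}
-u_k^Ts_k&=c_k^2(z_k+o(1)),&-u_{k+1}^Ts_k&=c_k^2(z_k-1+o(1)),\\
-u_k^Ts_{k+1}&=c_k^2(z_{k+1}+1+o(1)),&-u_{k+1}^Ts_{k+1}&=c_k^2(z_{k+1}+o(1)),\\
s_k^Ts_k&=c_k^2(1+o(1)),&s_k^Ts_{k+1}&=c_k^2(1+o(1)),\\
\det(u_k,u_{k+1})&=c_k(1+o(1)),&\det(u_{k+1},s_k)&=c_k(1+o(1)),
\end{aligned}\tag{4.3}$$
and
$$\det(s_k,s_{k+1})=c_k^3(1+z_{k+1}-z_k+o(1))>0.\tag{4.4}$$

*Gradients and matrices.* Define
$$q_k=\frac{(u_k-\mu s_k)^Ts_{k+1}}{u_{k+1}^T(s_k+s_{k+1})},\qquad F_0=1,\qquad F_{k+1}=q_kF_k,$$
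$$g_k=F_ku_k,\qquad y_k=g_{k+1}-g_k+\mu F_ks_k,\qquad\Delta_k=-g_k^Ts_k.$$
By (4.3),
$$q_k=\hat q(z_k,z_{k+1})+o(1),\qquad \frac{y_k^Ts_k}{\Delta_k}=\hat\beta(z_k,z_{k+1})+o(1),$$
where
$$\hat q(v,w)=\frac{w+1+\mu}{v+w-1},\qquad\hat\beta(v,w)=1-\hat q(v,w)+\frac{\hat q(v,w)+\mu}{v}.$$
By (4.1), $\hat q(z,z)=q$ and $\hat\beta(z,z)=q^2$. For small $\rho$ and large $K$, the $q_k$ therefore lie in a compact subinterval of $(0,1)$, and both $\Delta_k$ and $y_k^Ts_k$ are positive.

By (4.4), the equations
$$B_{k+1}s_k=y_k,\qquad B_{k+1}s_{k+1}=-g_{k+1}\tag{4.5}$$
define a matrix $B_{k+1}$. The definition of $q_k$ says exactly that $y_k^Ts_{k+1}=-g_{k+1}^Ts_k$, so this matrix is symmetric. Furthermore,
$$\det B_{k+1}=\frac{\det(y_k,-g_{k+1})}{\det(s_k,s_{k+1})}=\frac{F_kF_{k+1}(1+\mu+o(1))}{c_k^2(1+z_{k+1}-z_k)}>0.\tag{4.6}$$
Since $s_{k+1}^TB_{k+1}s_{k+1}=\Delta_{k+1}>0$, it is positive definite.

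When $y_k^Ts_k>0$, a symmetric $2\times2$ matrix mapping $s_k$ to $y_k$ is determined by its determinant. The BFGS update of $B_k$ has determinant $(y_k^Ts_k/\Delta_k)\det B_k$. Thus (2.3) holds precisely when
$$\Phi_k:=\ln\frac{\det B_{k+1}}{\det B_k}-\ln\frac{y_k^Ts_k}{\Delta_k}=0.\tag{4.7}$$

*Solution of (4.7).* By (4.6), $\Phi_k=\Phi(z_{k-1},z_k,z_{k+1})+o(1)$, where
$$\Phi(u,v,w)=\ln\frac{\hat q(u,v)\,\hat q(v,w)\,(1+v-u)}{(1+w-v)\,\hat\beta(v,w)}.$$
We have $\Phi(z,z,z)=0$. With $Z=2z-1>8$, the three partial derivatives at this point are
$$A_-=-1-\frac1Z,\qquad A_+=-1+\frac{1-q}{qZ}+\frac{(1-1/z)(1-q)}{q^2Z},$$
$$A_0=2+\frac{1-2q}{qZ}-\frac{1-1/z}{qZ}+\frac{q^2+q-1}{q^2z},$$
where $A_-,A_0,A_+$ correspond to $u,v,w$. Since $2/3<q<1$ and $Z>8$, we have $A_-<-1<A_+<0<A_0$. Also,
$$q^2(A_-+A_0+A_+)=-\frac{(2q-1)(2q+1-1/z)}{Z}+\frac{q^2+q-1}{z}<0,$$
because $2q+1-1/z>2$, $Z<2z$, and $q^2+q-1<2q-1$.

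It follows that $A_-e^{-\mathrm it}+A_0+A_+e^{\mathrm it}$ never vanishes for real $t$. Its imaginary part vanishes only when $\sin t=0$, and its values at $0$ and $\pi$ are respectively negative and positive. Its reciprocal is smooth, and so has absolutely summable Fourier coefficients. Therefore the operator
$$(\mathcal A\zeta)_k=A_-\zeta_{k-1}+A_0\zeta_k+A_+\zeta_{k+1}$$
is invertible on $\ell^\infty(\mathbb Z)$, and its inverse is convolution with a real summable sequence.

For $z_k=z+\zeta_k$, put $\Psi(\zeta)_k=\Phi_k-(\mathcal A\zeta)_k$. On the cube $[-\rho,\rho]^{\mathbb Z}$ we have $\|\Psi(\zeta)\|_\infty\le C\rho^2+o(1)$, with $C$ depending only on $\mu$ and $q$. For every sufficiently small $\rho$ and then every sufficiently large $K$, the map $-\mathcal A^{-1}\Psi$ sends the cube into itself.

This map is continuous in the product topology, because the products defining $R_k$ and the convolution series converge uniformly on the cube. The cube is convex, and compact in that topology. The Schauder–Tychonoff theorem gives a fixed point, at which (4.7) holds for every $k$.

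*The objective function.* Keep only the indices $k\ge0$. Let $\vartheta$ be a nondecreasing $C^\infty$ function equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Define
$$\varphi(t)=\sum_{k\ge0}(F_k-F_{k+1})\,\vartheta\Big(\frac{t-R_{k+1}}{R_k-R_{k+1}}\Big),\qquad f(x)=\int_0^{\|x\|}\varphi(t)\,dt.$$
The $F_k$ decrease geometrically, while the gaps (4.2) are of order $(K+k)^{-2}$. Hence the series and all its differentiated series converge uniformly.

The function $\varphi$ is smooth and nondecreasing. It is zero for $t\le1$, positive for $t>1$, and constant for $t\ge R_0$. Thus $f$ is smooth, convex and coercive, has a bounded Hessian, and is minimized exactly on the unit disc. Since $\varphi(R_k)=F_k$, we have $\nabla f(x_k)=g_k$. By (4.5) and (4.7), $\{x_k\}$ is generated by the stated iteration.

*The line search and the cluster set.* By (4.2) and (4.3),
$$\frac{f(x_k)-f(x_{k+1})}{\Delta_k}\ge\frac{F_{k+1}(R_k-R_{k+1})}{\Delta_k}=q_k\Big(1-\frac1{2z_k}\Big)+o(1),$$
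$$\frac{|g_{k+1}^Ts_k|}{\Delta_k}=q_k\Big(1-\frac1{z_k}\Big)+o(1).$$
Now $q(1-1/(2z))>16/27>1/2$. If $\mu\le1$, then also $q(1-1/z)=q(1-q+q^2)<0.672$. Both line search assertions follow for small $\rho$ and large $K$.

Finally, $\arg\omega_k=c_k(1+o(1))$. These angles are positive, tend to zero as $k\to\infty$, and have an infinite sum. Since $R_k\to1$, the cluster set is the unit circle. $\square$

The examples with $\mu=0$ and $\mu=1$ cover the customary constants $\sigma_1=10^{-4}$, $\sigma_2=0.9$, as well as the constants $\sigma_1=0.2$, $\sigma_2=0.9$ used in [10]. For $\mu=0$, a linear change of variables gives an example with $B_0=I$, whose cluster set is an ellipse. On all these functions, Algorithm 2.1 converges for every $\delta>0$ by Theorem 3.1.

We do not claim that the form of $\delta_k$ or the exponent $1/12$ is optimal. At a singular minimizer, the only rates proved here are the asymptotic $o(1/k)$ rates of Theorem 3.1.
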